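# Optimization over Integers: Robust and Separable Convex Costs Can Be Harder than Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Sim proved that a solver for a linear 0-1 problem also solves its cost robust counterpart under budgeted uncertainty. Goetzmann, Stiller and Telha extended the approach to general integer variables, but assumed a solver for separable convex piecewise linear costs. We show that, unless P = NP, a solver for linear costs is not enough, and we determine what such a solver does achieve.

For minimization with non-negative costs and $n$ variables in $\{0,\dots,U\}$, a $U$-approximation of the robust counterpart takes $n+1$ calls to an exact linear solver. For every fixed $U\ge2$ this factor is optimal unless P = NP. We construct problems from error-correcting codes that are polynomial for all linear costs and all variable bounds, but whose robust counterparts are NP-hard to approximate within $U-\varepsilon$. For unrestricted $U$ and solvers that accept bounds, the best factor lies between $n^{1/2-\varepsilon}$ and $\sqrt{2n}$.

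For exact optimization, the gap already occurs for integer programs in standard form, with numbers encoded in binary. We give a class of matrices on which linear integer programming is polynomial for all right-hand sides and bounds, while interval uncertainty in the costs is NP-hard. On a second class, all explicitly given separable convex piecewise linear costs can be minimized in polynomial time, while a linear cost plus the square of one variable is NP-hard.

## 1 Introduction

A general theorem in robust optimization usually has the form of a transfer: whoever can solve a problem with known costs can also solve it with uncertain costs. Such a theorem lets us reuse an algorithm without knowing why it works. The standard example is due to Bertsimas and Sim [3]:

- If all $n$ variables are binary and at most $\Gamma$ cost coefficients deviate from their nominal values, then $n+1$ deterministic problems yield an optimal robust solution.

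Many decisions, such as how many batches to produce, are not binary. Goetzmann, Stiller and Telha [10] gave a transfer theorem for general integer variables. Its hypothesis is different. One must be able to solve a *modified problem*, in which every variable has a convex cost with at most two bends.

This looks like a mild requirement. Since the work of Hochbaum and Shanthikumar [13], the experience in integer programming has been that separable convex costs are about as easy as linear costs. This holds for totally unimodular matrices, in fixed dimension, and for the usual block-structured programs. One may therefore hope that the modified problem can be avoided, at least if the linear solver accepts arbitrary bounds on the variables. We show that this hope fails.

**Our Contribution:** We call a problem *linearly tractable* if it is solvable in polynomial time for all linear costs and all variable bounds.

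- **The exact price of non-binary variables.** For minimization with non-negative costs over a subset of $\{0,\dots,U\}^n$, a $\rho$-approximation for linear costs gives a $\max\{\rho,U\}$-approximation for the robust counterpart. If the algorithm accepts bounds, it also gives a $\rho\sqrt{2n}$-approximation (Theorem 3). There are linearly tractable problems for which the factor $U-\varepsilon$ is NP-hard, for each fixed $U\ge 2$, and others for which $n^{1/2-\varepsilon}$ is NP-hard (Theorem 4). So, unless P = NP, the theorem of Bertsimas and Sim already fails for variables in $\{0,1,2\}$.
- **One bend can be harder than none.** There is a class of matrices $A$ for which the integer programs $Ax=b$ are linearly tractable for all $b$, while the modified problem is NP-hard. The robust counterpart is NP-hard even for plain interval uncertainty (Theorem 7(b), Corollary 13).
- **One square can be harder than any number of bends.** There is a class of matrices, closed under repeating columns, on which explicitly given separable convex piecewise linear costs can be minimized in polynomial time. On the same class, minimizing $x_j^2+c^{\mathrm T}x$ is NP-hard (Theorem 7(a)).

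The two kinds of lower bound have different scope. The sets in Theorem 4 involve only small numbers and give large approximation gaps, but they are not presented as the integer points of polyhedra. The programs in Theorem 7 are built from mixing sets, a classical structure in lot-sizing. Their hardness concerns exact optimization and uses numbers encoded in binary.

**Related Work:** To our knowledge, Theorem 7 gives the first classes of matrices on which pure integer programming is polynomial for linear costs, with all right-hand sides and bounds, and NP-hard for separable convex costs. The closest result is by Brand, Koutecký, Lassota and Ordyniak [4], who separate the two kinds of cost for *mixed*-integer programs.

Hochbaum and Shanthikumar [13] reduce separable convex integer programs to linear integer programs on the same matrix with repeated columns. Their reduction is polynomial in the input size and the largest subdeterminant $\Delta$. By Theorem 7(a), $\Delta$ cannot be replaced by $\log\Delta$ unless P = NP. Algorithms based on Graver bases treat linear and separable convex costs alike [7,12], and Onn [14] applies them to robust integer programs. Elbassioni [9] gives transfer theorems that rest on linear relaxations. Poss et al. [16] classify robust problems without assuming that the deterministic problem is easy.

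Linear optimization over mixing sets is NP-hard in general [8] and polynomial for divisible capacities [5,19]. Deppert, Jansen and Klein [6] decide feasibility for divisible capacities with two-sided constraints. We treat capacities that are powers of two, but allow convex piecewise linear costs, or linear costs on three coupled mixing sets.

We borrow two tools. One is list recovery of the codes of Parvaresh and Vardy [15], in the form given by Guruswami, Umans and Vadhan [11]. The other is the classical expansion of a parabola into tent functions, used for neural networks by Yarotsky [18] and for mixed-integer formulations by Beach, Hildebrand and Huchette [1].

**Structure of the paper.** Section 2 treats arbitrary sets of integer points, with the lower bound in Section 2.1. Section 3 treats programs in standard form. It contains the algorithms (Section 3.1), the hardness proofs (Section 3.2), and the consequences for robust counterparts (Section 3.3).

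## 2 General Integer Problems

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$ and $a^+=\max\{a,0\}$.

**Definition 1 (Cost Robust Counterpart [3,10]).** *For a finite set $X\subseteq\mathbb Z^n$, costs $c\in\mathbb Z^n$, deviations $d\in\mathbb N^n$ and $\Gamma\in[n]$, the* cost robust counterpart (CRC) *is to minimize*
$$R(x)=c^{\mathrm T}x+\max_{S\subseteq[n],\,|S|\le\Gamma}\ \sum_{j\in S}d_j|x_j|\qquad\text{over }x\in X .$$

As in [3,10], linear programming duality gives
$$R(x)=\min_{\vartheta\ge0}\Big\{\Gamma\vartheta+\sum_{j\in[n]}\big(c_jx_j+(d_j|x_j|-\vartheta)^+\big)\Big\}.\tag{2.1}$$
The *modified problem* of [10] is to minimize the sum in (2.1) over $X$ for a given $\vartheta$.

**Definition 2 (Linear Tractability).** *A class of finite sets of integer points, each given by some encoding, is* linearly tractable *if the following can be done in polynomial time. Given $X\subseteq\mathbb Z^n$ from the class and $c,\ell,u\in\mathbb Z^n$, minimize $c^{\mathrm T}x$ over $\{x\in X:\ell\le x\le u\}$, or report that this set is empty.*

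We first record what a linear solver achieves. Part (a) uses the same $n+1$ cost vectors as [3], and for $U=1$ it is their theorem.

**Theorem 3.** *Let $U\ge1$, $\emptyset\ne X\subseteq\{0,\dots,U\}^n$ and $c,d\in\mathbb N^n$. Let $\mathcal A$ be a $\rho$-approximation algorithm for minimizing non-negative linear costs over $X$.*

*(a) With $n+1$ calls to $\mathcal A$ one obtains a $\max\{\rho,U\}$-approximation for the CRC.*

*(b) If $\mathcal A$ also accepts upper bounds on the variables, then $\mathcal O(\log(2+U\max_jd_j))$ calls give a $\rho\sqrt{2n}$-approximation.*

*Proof.* Let $x^*$ be optimal for the CRC. In both parts we return the computed point with the smallest value of $R$.

(a) For $\vartheta\ge0$ and $x_j\in\{0,\dots,U\}$ we have
$$(d_jx_j-U\vartheta)^+\ \le\ x_j(d_j-\vartheta)^+\ \le\ (d_jx_j-\vartheta)^+.\tag{2.2}$$
Put $c^\vartheta_j=c_j+(d_j-\vartheta)^+$. For $\vartheta\in\{0,d_1,\dots,d_n\}$, let $x^\vartheta$ be the output of $\mathcal A$ for the costs $c^\vartheta$. Using (2.1) at $U\vartheta$ and the left inequality of (2.2), we get
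$$R(x^\vartheta)\le U\Gamma\vartheta+(c^\vartheta)^{\mathrm T}x^\vartheta\le U\Gamma\vartheta+\rho\,(c^\vartheta)^{\mathrm T}x^*=:H(\vartheta).$$
The function $H$ is piecewise linear on $[0,\infty)$, bends only at the $d_j$, and increases beyond the largest of them. So it attains its minimum at one of the values tried. If $\vartheta^*$ attains the minimum in (2.1) for $x^*$, the right inequality of (2.2) gives $H(\vartheta^*)\le\max\{\rho,U\}R(x^*)$.

(b) The costs $\bar c=c+\frac\Gamma n d$ satisfy $\bar c^{\mathrm T}x\le R(x)\le\frac n\Gamma\bar c^{\mathrm T}x$ on $X$. One call therefore gives the ratio $\rho n/\Gamma$.

Next, for $\vartheta=0,1,2,4,\dots$ up to $2U\max_jd_j$, call $\mathcal A$ with costs $c$ and bounds $d_jx_j\le\vartheta$. Let $\mu=\max_jd_jx_j^*$. Some value tried lies in $[\mu,2\mu]$, and the resulting point has robust cost at most $\rho c^{\mathrm T}x^*+2\Gamma\mu\le2\Gamma\rho R(x^*)$. Finally, $\min\{n/\Gamma,2\Gamma\}\le\sqrt{2n}$. □

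These simple algorithms are essentially the best possible, even among algorithms that do not treat the solver as a black box.

**Theorem 4.** *Let $\varepsilon>0$. The following hold already for $c=0$ and $d=(1,\dots,1)$, with $\Gamma$ part of the input.*

*(a) For every integer $U\ge2$ there is a linearly tractable class of sets $X\subseteq\{0,\dots,U\}^n$ whose CRC is NP-hard to approximate within $U-\varepsilon$.*

*(b) There is a linearly tractable class of sets $X\subseteq\{0,\dots,\lfloor\sqrt n\rfloor\}^n$ whose CRC is NP-hard to approximate within $n^{1/2-\varepsilon}$.*

All numbers here are polynomially bounded, so pseudopolynomial algorithms are excluded as well.

### 2.1 Hiding Solutions from a Linear Solver

Our feasible set consists of many decoys, which have high robust cost, and one cheap point for each satisfying assignment of a formula. A cheap point will beat the decoys in a linear problem only if the costs and bounds reveal enough to decode it.

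The following lemma is from [11,15]. We repeat the argument of [11] with our parameters.

**Lemma 5.** *Fix an integer $t\ge2$. Let $m\ge2$, let $\gamma\ge2mt$ be a power of two, let $h=\gamma^t$, and let $F$ be the field with $Q=\gamma^{t+1}$ elements. There is an encoding that assigns symbols $a_y(w)\in F^t$, $y\in F$, to each $w\in\{0,1\}^m$, with the following property. Given lists $L_y\subseteq F^t$ of size at most $h^t/4$, one can find all $w$ with $a_y(w)\in L_y$ for every $y$. Both the encoding and this search take time polynomial in $\gamma$.*

*Proof.* Construct an irreducible $E\in F[Y]$ of degree $m$ [17]. Read $w$ as the coefficients of a polynomial $f$ of degree less than $m$. Put $f_i=f^{h^i}\bmod E$ and $a_y(w)=(f_0(y),\dots,f_{t-1}(y))$.

Given the lists, find a non-zero polynomial $S(Y,Y_0,\dots,Y_{t-1})$ that vanishes at all $(y,a)$ with $a\in L_y$, and has degree less than $Q/2$ in $Y$ and less than $h$ in each $Y_i$. This is a homogeneous linear system with $Qh^t/2$ unknowns and at most $Qh^t/4$ equations. Since $E$ has no root in $F$, we may divide by $E$ until $E$ no longer divides $S$.

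Suppose $a_y(w)\in L_y$ for all $y$. Then $S(Y,f_0(Y),\dots,f_{t-1}(Y))$ has $Q$ roots and degree less than $Q/2+tmh\le Q$, so it is zero. Hence $f$, as an element of the field $F[Y]/(E)$, is a root of
$$S(Y,Z,Z^h,\dots,Z^{h^{t-1}})\bmod E .$$
This polynomial in $Z$ has degree less than $h^t$. It is non-zero because distinct monomials in the $Y_i$ give distinct powers of $Z$. In characteristic two its roots can be found in deterministic polynomial time [2], and we test each of them. □

*Proof of Theorem 4.* Let $\Phi$ be a Boolean formula in $m\ge 2$ variables. Take parameters as in Lemma 5, where $t$ is a constant and $\gamma=\mathcal O(m)$ is at least a sufficiently large constant. Put
$$q=Q^t,\qquad n=Qq=\gamma^{(t+1)^2},\qquad K=h^t/16 .$$
Since $\gamma\ge8$ and $t\ge2$, we have $q/K=16\gamma^t\le4K$. Let $U\ge2$ and $\Gamma\ge1$ be integers with $U\Gamma\le K$, to be chosen at the end.

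*The set.* Index the coordinates by pairs $(y,e)\in F\times F^t$. Identify $F^t$ with the binary vectors of length $\log_2q$, and let $\langle a,e\rangle\in\{0,1\}$ be their inner product modulo two. For $w\in\{0,1\}^m$ define
$$x(w)_{(y,e)}=\begin{cases}U&\text{if }e=a_y(w),\\ \langle a_y(w),e\rangle&\text{otherwise.}\end{cases}$$
A *decoy* is a point of $\{0,\dots,U\}^n$ with at least $\Gamma$ coordinates equal to $U$. Let $X_\Phi$ consist of all decoys and all $x(w)$ such that $w$ satisfies $\Phi$.

*Linear tractability.* Let $c,\ell,u$ be given. We intersect the box with $[0,U]^n$ and may assume that it is non-empty. Let $z$ be its optimal corner: $z_j=\ell_j$ if $c_j\ge0$, and $z_j=u_j$ otherwise. A point $x$ of the box has the *loss*
$$c^{\mathrm T}x-c^{\mathrm T}z=\sum_j|c_j|\,|x_j-z_j| .$$
Let $B=\{j:u_j=U\}$. The box contains a decoy if and only if $|B|\ge\Gamma$. In that case a best decoy arises from $z$ by setting to $U$ the $\Gamma$ coordinates in $B$ with the smallest values $|c_j|(U-z_j)$.

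Suppose a point of the box differs from $z$ in at least $K$ coordinates of $B$. Its loss is at least the sum of the $K$ smallest $|c_j|$ with $j\in B$. This is at least $U$ times the sum of the $\Gamma$ smallest, and hence at least the loss of a best decoy. It therefore suffices to list all $w$ for which $x(w)$ lies in the box and differs from $z$ in fewer than $K$ coordinates of $B$.

Consider such a $w$. Fix $y$, and write $a=a_y(w)$ and $B_y=\{e:(y,e)\in B\}$. Since $x(w)$ lies in the box, $a\in B_y$. If $|B_y|\le4K$, put $L_y=B_y$. Otherwise, note that $z_{(y,e)}\ne\langle a,e\rangle$ for at most $K$ elements $e\in B_y$, including possibly $e=a$. Thus
$$\sum_{e\in B_y}(-1)^{z_{(y,e)}+\langle a,e\rangle}\ \ge\ |B_y|-2K .\tag{2.3}$$
Let $L_y$ be the set of all $a\in F^t$ that satisfy (2.3), found by enumeration. By Parseval's identity, the squares of the left-hand side, summed over all $a$, equal $q|B_y|$. The right-hand side exceeds $|B_y|/2$. Hence $|L_y|\le4q/|B_y|\le q/K\le4K$.

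The lists do not depend on $w$ and have size at most $4K=h^t/4$. Lemma 5 therefore finds all relevant $w$ in polynomial time. We keep those that satisfy $\Phi$ and whose points lie in the box, and compare them with the best decoy, if there is one.

*The gap.* Let $c=0$ and $d=(1,\dots,1)$. Every decoy has robust cost $U\Gamma$. A point $x(w)$ has $Q$ coordinates equal to $U$ and all others at most one, so its robust cost is at most $QU+\Gamma$. Any approximation factor below
$$\frac{U\Gamma}{QU+\Gamma}\tag{2.4}$$
thus decides whether $\Phi$ is satisfiable.

For (a), take $t=2$ and $\Gamma=\lfloor K/U\rfloor$. Then $Q=\gamma^3$ and $K=\gamma^4/16$, so (2.4) tends to $U$ as $\gamma$ grows.

For (b), take $t$ even and $U=\Gamma=\gamma^{t^2/2}/4\le\sqrt n$. Then (2.4) equals $U/(Q+1)\ge\gamma^{t^2/2-t-2}$. This exceeds $n^{1/2-\varepsilon}$ for a sufficiently large constant $t$. □

## 3 Integer Programs in Standard Form

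One might expect linear constraints to rule out such behavior, particularly if the solver has to work for every right-hand side. We now consider
$$\min\{f(x):Ax=b,\ \ell\le x\le u,\ x\in\mathbb Z^n\},\tag{3.1}$$
where $A$ belongs to a given class and $b,\ell,u$ are arbitrary integer vectors. All numbers are encoded in binary. Piecewise linear functions are given by lists of their pieces, with rational data.

**Definition 6 (Mixing Matrices).** *A* mixing matrix *is the coefficient matrix of a system*
$$s-2^{k_i}z_i-r_i=b_i\qquad(i\in[m])\tag{3.2}$$
*in the variables $s,z_i,r_i$, where $k_i\in\mathbb N$. We call $s$ the* hub.

*The class $\mathcal M$ consists of all matrices obtained from mixing matrices by repeating and negating columns.*

*The class $\mathcal T$ consists of the matrices of three systems (3.2) on disjoint variables, with hubs $s_1,s_2,s_3$, joined by one equation $s_1+s_2-s_3=b_0$.*

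**Theorem 7.**

*(a) On $\mathcal M$, problem (3.1) is solvable in polynomial time for separable convex piecewise linear $f$. It is NP-hard for $f(x)=x_j^2+c^{\mathrm T}x$ with a single index $j$ and $c\in\mathbb Q^n$.*

*(b) On $\mathcal T$, problem (3.1) is solvable in polynomial time for linear $f$. It is NP-hard for $f(x)=c^{\mathrm T}x+\sum_jd_j|x_j|$ with $c\in\mathbb Z^n$ and $d\in\mathbb N^n$.*

### 3.1 Algorithms

We eliminate all variables except the hubs and then process the hubs bit by bit. In this section, intervals are intervals of integers.

A *dyadic sum* is a function
$$g(s)=\sum_{k=1}^N\psi_k(s\bmod2^k),\qquad s\in[0,2^N).$$
The domain of each $\psi_k$ is explicitly partitioned into intervals, called pieces. On each piece, $\psi_k$ is either affine with integer coefficients or equal to $\infty$. The sum is *flat* if every $\psi_k$ is constant on each piece. When dyadic sums are added, the numbers of pieces at most add up.

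Each binary digit of $s$ is a flat dyadic sum, and hence so are $s$ and $\lfloor s/2^k\rfloor$. For $e\in\mathbb Z$ and $k\le N$, so is
$$\Big\lfloor\frac{s-e}{2^k}\Big\rfloor=\Big\lfloor\frac s{2^k}\Big\rfloor-\Big\lfloor\frac e{2^k}\Big\rfloor-\mathbf 1\big[s\bmod2^k<e\bmod2^k\big].\tag{3.3}$$
Flat terms with values $0$ and $\infty$ can restrict $s$, or $(s-e)\bmod2^k$, to an interval.

A dyadic sum can have exponentially many local minima. Nevertheless it has a short recursive description.

**Lemma 8.** *Given a dyadic sum $g$, one can construct in polynomial time a layered digraph with a root at level $N$ and a single leaf at level $0$, as follows. Each node $v$ at level $j\ge1$ has, for $\beta\in\{0,1\}$, an arc to a node $v_\beta$ at level $j-1$, with labels $\lambda_{v\beta}\in\mathbb Z$ and $\mu_{v\beta}\in\mathbb Z\cup\{\infty\}$. The functions defined by $G_{\rm leaf}(0)=0$ and*
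$$G_v(\beta2^{j-1}+y)=G_{v_\beta}(y)+\lambda_{v\beta}\,y+\mu_{v\beta}\qquad(0\le y<2^{j-1})\tag{3.4}$$
*satisfy $G_{\rm root}=g$. If $g$ is flat, all $\lambda_{v\beta}$ are zero.*

*Proof.* A *block* of level $j$ is an interval $[a,a+2^j)$ with $2^j\mid a$. The nodes at level $j\ge1$ are the pairs $(k,I)$, where $j\le k\le N$ and $I\subseteq[0,2^k)$ is a block of level $j$ that either equals $[0,2^k)$ or meets two pieces of $\psi_k$. For fixed $j$ and $k$, there are at most as many nodes as $\psi_k$ has pieces.

To the node $v=(k,[a,a+2^j))$ we assign the function
$$G_v(y)=\sum_{\kappa\le k}\psi_\kappa\big((a+y)\bmod2^\kappa\big).$$
The root is $(N,[0,2^N))$. It remains to choose arcs that satisfy (3.4).

Let $J$ be the half of $[a,a+2^j)$ selected by $\beta$. If $j=1$, the arc goes to the leaf, with $\lambda_{v\beta}=0$ and $\mu_{v\beta}=G_v(\beta)$.

Otherwise let $k'\in[j-1,k]$ be largest such that $(k',J\bmod2^{k'})$ is a node. It exists because $j-1$ qualifies. Let $v_\beta$ be this node. On $J$, the terms with $\kappa\le k'$ add up to $G_{v_\beta}$. For $k'<\kappa\le k$, the block $J\bmod2^\kappa$ lies in one piece of $\psi_\kappa$. So the remaining terms add up to an affine function or to $\infty$, which gives the labels. If $g$ is flat, this function is constant. □

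The slopes accumulated along a path can take exponentially many values, so we cannot use them as states of a dynamic program. Instead, we store one threshold per node.

**Lemma 9.** *A dyadic sum can be minimized in polynomial time.*

*Proof.* In the digraph of Lemma 8, delete all arcs with $\mu_{v\beta}=\infty$, and then all nodes from which the leaf cannot be reached. If the root is deleted, then $g\equiv\infty$.

For a remaining node $v$ at level $j$ and $\lambda\in\mathbb Z$, let $V_v(\lambda)=\min_y\{G_v(y)+\lambda y\}$. For $j\ge1$, equation (3.4) shows that $V_v(\lambda)$ is the minimum, over the remaining arcs of $v$, of
$$A_\beta(\lambda)=V_{v_\beta}(\lambda+\lambda_{v\beta})+\mu_{v\beta}+\beta2^{j-1}\lambda .$$

Suppose both arcs remain. As functions of $\lambda$, $A_0$ is a minimum of lines with slopes at most $2^{j-1}-1$, and $A_1$ is a minimum of lines with slopes at least $2^{j-1}$. So $A_1-A_0$ grows by at least one whenever $\lambda$ grows by one. Hence there is an integer $\tau_v$ such that
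$$A_1(\lambda)<A_0(\lambda)\iff\lambda<\tau_v,\qquad\text{and}\qquad|\tau_v|\le|A_1(0)-A_0(0)| .$$

We compute these thresholds from the bottom level upwards. Once they are known below level $j$, we can evaluate $V_w(\lambda)$ for any node $w$ below level $j$ by following a single path. At each node the threshold selects the arc, and the slope label of that arc is added to $\lambda$. So we can evaluate $A_0$ and $A_1$ at $v$, and find $\tau_v$ by binary search.

All finite values of the $G_v$ have polynomial encoding length, and hence so do the thresholds. Along a path, $\lambda$ changes by a sum of at most $N$ labels. The computation is therefore polynomial. The path for $V_{\rm root}(0)$ gives the bits of a minimizer. □

**Lemma 10.** *Consider one row $s-Cz-r=b$ with $C=2^k$, $k\le N$, and costs $f(z)+h(r)$. For $s\in[0,2^N)$, let $\varphi(s)$ be the least cost of an integral solution $(z,r)$. Suppose that one of the following holds.*

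*(i) $f$ and $h$ are linear with integer coefficients, and $z$ and $r$ have bounds.*

*(ii) $z$ and $r$ are unrestricted, and $f$ and $h$ are convex and piecewise linear, have integer coefficients and breakpoints, and tend to $+\infty$ in both directions.*

*Then in polynomial time one can split $[0,2^N)$ into intervals and give, for each of them, a dyadic sum that agrees with $\varphi$ there. In case (i) these sums are flat.*

*Proof.* Write $t=s-b$.

(i) Let the bounds be $\ell\le z\le u$ and $\ell'\le r\le u'$, where we may assume $\ell\le u$ and $\ell'\le u'$. The feasible values of $z$ are given by
$$\max\{\ell,\lceil(t-u')/C\rceil\}\le z\le\min\{u,\lfloor(t-\ell')/C\rfloor\}.$$
This range is non-empty exactly if $C\ell+\ell'\le t\le Cu+u'$ and $(t-\ell')\bmod C\le u'-\ell'$. Both conditions are flat terms.

After substituting $r=t-Cz$, the cost is linear in $t$ and $z$. So the same end of the range is optimal for all $t$. That end is constant on one half-line and of the form (3.3) on the other.

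(ii) Let $z(t)$ be the smallest minimizer of the convex function $z\mapsto f(z)+h(t-Cz)$. It can be computed in polynomial time. The function $D(r)=h(r)-h(r-C)$ is non-decreasing, and
$$z(t)>z\iff f(z+1)-f(z)<D(t-Cz).\tag{3.5}$$
Thus $z(t)$ is non-decreasing. By binary search we split the range of $t$ into intervals on which $z(t)$ either equals one breakpoint of $f$ or stays strictly inside one piece of $f$.

On an interval of the first kind, $z$ is constant. Then $\varphi$ is a translate of $h$ plus a constant, which we use as the term $\psi_N$.

On an interval of the second kind, let $\sigma$ be the slope of the piece and $r=t-Cz(t)$. Applying (3.5) at $z(t)$ and $z(t)-1$ gives $D(r)\le\sigma<D(r+C)$. So $e=\min\{r':D(r')>\sigma\}$ exists, can be found by binary search, and satisfies $e-C\le r<e$. It follows that
$$z(t)=\lfloor(t-e)/C\rfloor+1,\qquad r=e-C+\big((t-e)\bmod C\big).$$
Hence $f(z(t))$ is a dyadic sum by (3.3). Moreover, $h(r)$ is a piecewise linear function of $s\bmod C$ with at most one piece more than $h$. □

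*Proof of the algorithmic part of Theorem 7(a).* Replace each cost function by its linear interpolation between integers, which at most doubles the number of pieces. Then scale to integer coefficients.

Variables that share a column up to sign enter the equations only through their signed sum. The least cost of a given sum is convex and piecewise linear, and is obtained by sorting the pieces by slope. We may therefore assume that $A$ is a mixing matrix. After shifting $s$, its range lies in $[0,2^N)$ for some polynomially bounded $N\ge\max\{1,k_1,\dots,k_m\}$.

Next remove the bounds on $z_i$ and $r_i$, and continue their costs with slope $-\Lambda$ to the left and $\Lambda$ to the right of the old range. Choose the integer $\Lambda$ larger than all absolute slopes, and larger than $\sum_j(\max f_j-\min f_j)$ taken over the old ranges of all variables. The costs stay convex, and every integer point that violates a bound costs more than every feasible point.

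Apply Lemma 10(ii) to each row and take the common refinement of the partitions. On each of the polynomially many intervals, the optimal total cost is a dyadic sum in $s$. Restrict this sum to the interval and to the bounds of $s$, and minimize it by Lemma 9. The best point found is optimal if it respects all bounds. Otherwise (3.1) is infeasible. □

*Proof of the algorithmic part of Theorem 7(b).* Scale the costs to integers and shift the three hubs into $[0,2^N)$, with $N$ as above. By Lemma 10(i), the range of each hub splits into polynomially many intervals on which the optimal cost of its system is a flat dyadic sum. Enumerate all triples of intervals. For each triple we must minimize
$$g_1(s_1)+g_2(s_2)+g_3(s_3)\qquad\text{subject to }s_1+s_2-s_3=b_0,$$
where the $g_i$ are flat.

Construct the three digraphs of Lemma 8. All slope labels vanish, so $g_i(s_i)$ is the sum of the labels $\mu$ on the path given by the bits of $s_i$.

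A state at level $j$ consists of one node at level $j$ from each digraph, together with the value $e$ that the remaining low bits must contribute to $s_1+s_2-s_3$. Necessarily $e\equiv b_0\pmod{2^j}$ and $-2^j<e<2^{j+1}$, which leaves at most three values. Choosing bits $\beta_1,\beta_2,\beta_3$ advances the three nodes, subtracts $(\beta_1+\beta_2-\beta_3)2^{j-1}$ from $e$, and costs the sum of three labels. A shortest path in this acyclic graph, from the roots with $e=b_0$ to the leaves with $e=0$, solves the problem. □

### 3.2 Hardness

Absolute values on mixing rows can express a square *of either sign*. Let
$$T_k(s)=\min_{z\in\mathbb Z}|s-2^kz| .$$
Then $T_k(s-b)$ is the least value of $|r|$ in the row $s-2^kz-r=b$.

**Lemma 11.** *For integers $0\le s\le2^N$,*
$$-s^2=-2^Ns+\sum_{k=1}^N2^{k-1}T_k(s),\qquad s^2=2^Ns-\sum_{k=1}^N4^{k-1}+\sum_{k=1}^N2^{k-1}T_k(s-2^{k-1}).$$

*Proof.* We show $s(2^N-s)=\sum_{k=1}^N2^{k-1}T_k(s)$ by induction, the case $N=0$ being trivial. Both sides are invariant under $s\mapsto2^N-s$, so let $s\le2^{N-1}$. Then $T_N(s)=s$ and $s(2^N-s)=s(2^{N-1}-s)+2^{N-1}s$, which completes the step. This proves the first identity. The second follows from $T_k(s)+T_k(s-2^{k-1})=2^{k-1}$. □

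Next we encode Subset Sum in a single multiplication. Let $a_1,\dots,a_p$ be positive integers and let $0\le T\le\sum_ia_i$ be the target. Let $P$ be the least power of two above $\sum_ia_i$, and put
$$\alpha=\sum_{i=1}^pa_iP^{p-i},\qquad W=P^{2p}.$$
Call a pair of integers $(\xi,\eta)$ *admissible* if $0\le\xi<P^p$, $0\le\eta<W$, and
$$\xi\bmod P^i<2P^{i-1}\quad(i\in[p]),\qquad TP^{p-1}\le\eta\bmod P^p<(T+1)P^{p-1}.\tag{3.6}$$

**Lemma 12.** *Some subset of the $a_i$ has sum $T$ if and only if the minimum of $(\eta-\alpha\xi)^2$ over admissible pairs is zero.*

*Proof.* The conditions on $\xi$ say that $\xi=\sum_i\delta_iP^{i-1}$ with $\delta\in\{0,1\}^p$. In the product $\alpha\xi=\sum_{i,j}\delta_ia_jP^{p-1+i-j}$, the coefficient of every power of $P$ is at most $\sum_ja_j<P$. So there are no carries, $\alpha\xi<W$, and the digit of $\alpha\xi$ at $P^{p-1}$ is $\sum_i\delta_ia_i$. The last condition in (3.6) says that this digit of $\eta$ equals $T$. □

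A condition $e\le s\bmod2^k\le e'$ with $0\le e\le e'<2^k$ is expressed by a row $s-2^kz-r=0$ with $e\le r\le e'$. Below, variables without stated bounds receive bounds of polynomial encoding length that are too wide to matter.

*Proof of the hardness part of Theorem 7(b).* Use the hubs $s_1=\xi$, $s_2=\eta$ and $s_3=\xi+\eta$. Bounds and mixing rows enforce admissibility. We have
$$(\eta-\alpha\xi)^2=(\alpha^2+\alpha)\,s_1^2+(1+\alpha)\,s_2^2-\alpha\,s_3^2 .$$
Expand the first two squares by the second identity of Lemma 11, and the last by the first identity. The result is an affine function of the hubs plus a combination of terms $T_k(s_i-b)$ with positive integer weights. Represent each such term by a new row with cost $|r|$.

We obtain a matrix in $\mathcal T$ and an objective $c^{\mathrm T}x+\sum_jd_j|x_j|$, both of polynomial size. Up to a known constant, the optimal value is the minimum in Lemma 12. □

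*Proof of the hardness part of Theorem 7(a).* Use one hub $s$ and the mixing row $s-W\xi-\eta=0$, with $0\le\xi<P^p$ and $0\le\eta<W$. Then $\eta\bmod P^p=s\bmod P^p$, and
$$\xi\bmod P^i<2P^{i-1}\iff s\bmod WP^i<2WP^{i-1}.$$
So further mixing rows on $s$ enforce (3.6). From $s=W\xi+\eta$ we get
$$W(\eta-\alpha\xi)^2=\omega\,\xi^2+(W+\alpha)\,\eta^2-\alpha\,s^2,\qquad\omega=W\alpha^2+W^2\alpha>0 .$$

Keep the term $\omega\xi^2$, and expand $\eta^2$ and $-s^2$ by Lemma 11. For $\eta$ we take $2^N=W$. Every modulus $2^k$ in that expansion divides $W$, so $T_k(\eta-b)=T_k(s-b)$. Hence all tent terms are represented by rows on the hub $s$.

Finally, write the variable $r$ of each such row as $r'-r''$ with $r',r''\ge0$, and replace $|r|$ by $r'+r''$. This only adds negated copies of columns, so the matrix lies in $\mathcal M$. The objective is $\omega\xi^2+c^{\mathrm T}x$ with integral $c$. Up to a known constant, its optimal value is $W$ times the minimum in Lemma 12. Dividing by $\omega$ gives the stated form. □

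*Remark.* Large matrix entries are not essential. Replace each product $2^kz$ by a variable $w_k$, with $w_0=z$ and new rows $w_{i+1}-2w_i=b'_i$. For all right-hand sides, each $w_i$ is an integral affine function of $z$. Bounds and costs on $w_i$ thus become bounds and costs of the same type on $z$. Both separations therefore also hold for classes of matrices with entries in $\{0,\pm1,\pm2\}$.

### 3.3 Robust Counterparts

For an axis-parallel ellipsoid of cost vectors with center $c$ and semi-axes $d_j$, the worst-case cost of $x$ is $c^{\mathrm T}x+(\sum_jd_j^2x_j^2)^{1/2}$. Theorem 7 separates known costs from interval uncertainty, and interval uncertainty from ellipsoidal uncertainty.

**Corollary 13.** *Consider the feasible sets of (3.1), with costs and variables of arbitrary sign.*

*(a) On $\mathcal T$ these sets are linearly tractable, but the modified problem and the CRC with $\Gamma=n$ are NP-hard.*

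*(b) On $\mathcal M$ the modified problem and the CRC with $\Gamma=n$ are solvable in polynomial time. Minimizing the worst-case cost over an axis-parallel ellipsoid is NP-hard, even if only two cost coefficients are uncertain.*

*Proof.* The CRC with $\Gamma=n$ and the modified problem with $\vartheta=0$ both have the objective $c^{\mathrm T}x+\sum_jd_j|x_j|$. Every modified problem has a separable convex piecewise linear objective. So Theorem 7 gives all claims except the last.

Take the integral objective $\omega\xi^2+c^{\mathrm T}x$ from the last proof, where $0\le\xi\le P^p$. Add a mixing row whose variable $z_0$ is fixed to one and whose variable $r$ has wide bounds and no cost. Put $L=\omega P^{2p}$. Give $\xi$ the semi-axis $2\omega L$ and $z_0$ the semi-axis $2\omega L^2$. The worst-case cost is
$$c^{\mathrm T}x+2\omega L\sqrt{L^2+\xi^2}.$$
For $y\ge0$ we have $1+y/2-y^2/8\le\sqrt{1+y}\le1+y/2$. So this cost differs from $2\omega L^2+\omega\xi^2+c^{\mathrm T}x$ by at most $\omega\xi^4/(4L^2)\le1/4$. Every robust optimum therefore minimizes the integer-valued function $\omega\xi^2+c^{\mathrm T}x$. □

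*Remark.* Large variable ranges are unavoidable in any separation like Theorem 7(a). With polynomially bounded ranges, every separable convex function can be written down as a piecewise linear one. For linear against piecewise linear costs, Theorem 4 shows that three values per variable suffice on general sets. We leave open whether small ranges also suffice for a class of matrices with all right-hand sides.
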